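# Low-Rank Matrix Completion with Structured Missing Entries: Exact Criteria and Recovery by Linear Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which observation patterns determine a generic matrix of rank $r$, and how can the matrix then be computed? We study patterns whose missing entries form a chordal bipartite graph, for every rank and matrix size. This covers, for example, all patterns in which each column misses one interval of rows. We characterize finite completability by a min–max formula and decide it in deterministic polynomial time. We decide unique completability in randomized polynomial time. Our main theorem states that if such a pattern is uniquely completable and has the least possible number of observations, then the matrix can be recovered by solving polynomially many linear systems of polynomial size.

## 1 Introduction

### 1.1 Low-Rank Matrix Completion

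An $m\times n$ matrix of rank $r$ has $r(m+n-r)$ degrees of freedom. Observing that many entries gives a square polynomial system for the others. Depending on the observed positions, the system has infinitely many solutions, several solutions, or exactly one. Even in the last case, uniqueness does not by itself supply an efficient way to find the solution.

Tsakiris [1] wrote this system as a linear section of the Grassmannian in Plücker coordinates. He obtained sufficient conditions for finite and unique completability, based on partitioning the columns into groups that induce supports of linkage matching fields (SLMF's) [10]. He also obtained a necessary counting condition. His paper leaves open the exact description of the patterns, the efficient verification of the conditions, and the computation of the completion at high rank. We address these three questions for a class of structured patterns.

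### 1.2 Related Work

Finitely completable patterns are characterized for $r=1$ [4], for $r=2$ [6], for $\min\{m,n\}-r\le3$ [2, 8], and for $r+1$ observations per column [2, 7]. Nicklasson and Tsakiris [3] showed that in general the partition condition of [1, 2] is not necessary and the counting condition is not sufficient.

Any pattern can be tested for finite completability by a randomized Jacobian computation [4, 5]. The stress test for uniqueness in [4, 5] is only sufficient, and does not apply to patterns of minimal size. Patterns whose *observed* entries form a chordal bipartite graph are studied in [9]. Our hypothesis concerns the complementary graph.

### 1.3 Paper Contributions

For patterns whose missing entries form a chordal bipartite graph, we give:

1. An exact formula for the dimension of the set of completions. It remains valid after adding arbitrary columns with $r+1$ observations (Theorem 1).
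2. A characterization of the minimal uniquely completable patterns, and a proof that all of them can be completed by linear algebra (Theorem 3).
3. Polynomial-time tests for finite and unique completability, with any number of observations (Theorem 4).

The recovery algorithm and its analysis (Theorem 2) do not require chordality. We state the results in §2, give background in §3 and the structural steps in §4, compare with the literature in §5, and give the proofs in §6.

## 2 Main Results

### 2.1 Notation

We work over $\mathbb C$, with $1\le r<\min\{m,n\}$. The recovery algorithm uses only rational operations, so it also applies to real data. *Generic* means belonging to a suitable dense Zariski open set.

A pattern is a set $\Omega=\bigcup_{j\in[n]}\omega_j\times\{j\}\subset[m]\times[n]$. We assume throughout that $\#\omega_j\ge r$, which is necessary for finite completability. We write

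- $D$ for the complement of $\Omega$, and $D_j=[m]\setminus\omega_j$;
- $\pi_j:\mathbb C^m\to\mathbb C^{\omega_j}$ for the coordinate projection, and $E_j=\mathbb C^{D_j}$ for its kernel;
- $\pi_\Omega$ for the map sending a matrix of rank at most $r$ to its entries in $\Omega$.

Let $\delta(\Omega)$ be the dimension of the fiber of $\pi_\Omega$ through a generic matrix of rank $r$. The pattern is *finitely completable* if $\delta(\Omega)=0$, and then $N(\Omega)$ denotes the size of that fiber. It is *uniquely completable* if $N(\Omega)=1$, and *minimal* if $\#\Omega=r(m+n-r)$. A matrix of rank $r$ is *regular* for $\Omega$ if the differential of $\pi_\Omega$ is injective there.

### 2.2 Co-chordal Patterns

**Definition 1.** View $D$ as a bipartite graph on the rows and columns. We call $\Omega$ *co-chordal* if $D$ is chordal bipartite, that is, if it has no induced cycle of length at least six.

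A pattern is co-chordal in each of the following situations:

- every $D_j$ is an interval, as when each sensor has one outage;
- any two sets $D_j$ are nested or disjoint;
- the sets $D_j$ form two chains under inclusion;
- $D$ is a forest.

The class is closed under transposition, repetition of rows or columns, and disjoint union of the graphs $D$.

### 2.3 Finitely Completable Patterns

Suppose the column space is known to lie in $W\subset\mathbb C^m$. It then has $r(\dim W-r)$ degrees of freedom, and column $j$ supplies $\dim\pi_j(W)-r$ equations. Define the deficit
$$e(W)=r(\dim W-r)-\sum_{j\in[n]}\big(\dim\pi_j(W)-r\big).$$

**Theorem 1.** *Suppose that the columns of $\Omega$ with more than $r+1$ observations form a co-chordal pattern. Then*
$$\delta(\Omega)=\min_{U\in\operatorname{Gr}(r,m)}\ \max_{W\supseteq U}\ e(W),$$
*and the minimum is attained at generic $U$.*

For minimal $\Omega$, the counting condition of [1] is the inequality $e(W)\le0$ for the particular subspaces $W=U+\mathbb C^{[m]\setminus I}$, with $U$ generic and $\#I>r$. Theorem 1 says that counting becomes exact when all subspaces containing $U$ are allowed.

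**Example 1.** For $r=2$, the pattern
$$\begin{bmatrix}1&1&1&0&0\\1&1&1&0&0\\1&1&0&1&1\\0&0&1&1&1\\0&0&1&1&1\end{bmatrix}$$
satisfies the counting condition of [1] but is not finitely completable [3, Example 3.5]. It is co-chordal. The obstruction is $W=(U+E_1)\cap(U+E_5)$, which has dimension $3$ and deficit $2-1=1$.

### 2.4 Completion by Linear Algebra

A *system* $\mathcal Z=(Z;Z_1,\dots,Z_n)$ is a finite-dimensional vector space with $n$ subspaces. For $v=[v_1\cdots v_n]\in\mathbb C^{r\times n}$, put
$$\Phi_{\mathcal Z}(v):\operatorname{Hom}(\mathbb C^r,Z)\to\bigoplus_j Z/Z_j,\qquad \varphi\mapsto(\varphi v_j)_j.$$
We call $\mathcal Z$ a *test system* if this map is injective for some $v$.

**Algorithm.** Fix a test system $\mathcal Z$. Let $x_j$ be the $j$th observed column, with zeros in its missing positions.

1. Start with $W=\mathbb C^m$.
2. Find all linear maps $\alpha:W\to Z$ such that $\alpha\big(W\cap(E_j+\mathbb Cx_j)\big)\subset Z_j$ for every $j$.
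3. Replace $W$ by their common kernel. If $W$ has changed, return to step 2.
4. Complete each column to a vector of $W$.

Step 2 is a homogeneous linear system in at most $m\dim Z$ unknowns.

**Definition 2.** A pattern is *linearly completable* if, for some fixed test system, the algorithm recovers a generic matrix of rank $r$ and ends with $W$ equal to its column space.

**Theorem 2.** *Let $\Omega$ be any minimal pattern.*

1. *Whether $\Omega$ is linearly completable can be decided in randomized polynomial time.*
2. *Suppose it is. From any one regular matrix with rational entries, one can compute in polynomial time a test system with $\dim Z=m-r$ for which the algorithm recovers every regular matrix. The space $W$ changes at most $m-r$ times.*

The matrix used in part 2 can be drawn at random before any data are seen. Recovery then takes polynomially many arithmetic operations in $m$ and $n$, uniformly in $r$.

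### 2.5 Uniquely Completable Patterns

Let $\Omega$ be minimal. For $u\in\mathbb C^{m\times r}$, denote by $[\psi]_u$ the minor on the rows $\psi$. For $\phi=\{i_1<\dots<i_{r+1}\}$, let $h_\phi(u)$ consist of the last $m-r$ coordinates of
$$\sum_s(-1)^{s-1}[\phi\setminus\{i_s\}]_u\,\mathbf e_{i_s}.$$
Choose an $r$-subset $\psi_j\subset\omega_j$ for each $j$, and define the *Plücker Jacobian*
$$\Delta_\Omega(u,v)=\det\big(h_{\psi_j\cup\{i\}}(u)\otimes v_j\big)_{j\in[n],\ i\in\omega_j\setminus\psi_j}.$$
This determinant has size $r(m-r)$. It linearizes the Plücker equations of [1] at the matrix $uv$. The following is our main result.

**Theorem 3.** *For a minimal co-chordal pattern $\Omega$, the following are equivalent.*

- *(a) $\Omega$ is uniquely completable.*
- *(b) $\Delta_\Omega(u,v)=f(u)g(v)$ for nonzero polynomials $f$ and $g$.*
- *(c) $\Omega$ is linearly completable.*

**Example 2.** Let $r=5$. Take the $8\times9$ pattern consisting of three fully observed rows and the five rows
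$$\begin{bmatrix}0&0&1&1&1&1&1&1&1\\1&1&0&0&1&1&1&1&1\\1&1&1&1&0&0&1&1&1\\1&1&1&1&1&1&0&0&0\\1&1&1&1&1&1&0&0&0\end{bmatrix}.$$
It is minimal and co-chordal. The partition condition of [1] fails, since five groups of columns that each cover all rows would need ten columns. Every $6\times6$ submatrix has at least two missing entries, so one cannot solve the minors one at a time.

For generic $U$, the images of the $E_j$ in $\mathbb C^8/U$ are three lines, each taken twice, and a plane, taken three times. In suitable coordinates these are the axes and the plane $z_1+z_2+z_3=0$. Call this system $\mathcal Z$. For $\dim(W/U)=1,2,3$, the deficit is at most $-1,-1,0$, respectively. By Theorem 1 and equation (2) below, $\mathcal Z$ is a test system. Step 2 amounts to $15$ linear equations in $16$ unknowns, and one iteration gives the column space.

**Example 3.** Theorem 3 needs a hypothesis on $\Omega$. Let $r=2$ and $m=n=6$. Observe both off-diagonal blocks of the partition $6=4+2$, and the diagonal of the $4\times4$ block. The inverse of the missing $2\times2$ block satisfies four independent linear equations, so the completion is unique. These equations become dependent when the matrix is symmetric. Hence $\Delta_\Omega(u,u^\top)=0$ identically, and (b) fails.

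### 2.6 Verifying the Conditions

**Theorem 4.** *Given $r$ and a co-chordal pattern, not necessarily minimal, finite completability can be decided in deterministic polynomial time. Unique completability can be decided in randomized polynomial time.*

**Regimes.** There is no restriction on the rank. The co-chordal hypothesis is most natural when many entries are observed, as they must be at high rank. Sparse random patterns usually violate it, and we do not characterize unique completability for arbitrary patterns. The recovery guarantee concerns exact data. For a non-minimal pattern, it applies when the pattern contains a minimal linearly completable one.

## 3 Preliminaries

Put $k=m-r$, $l=n-r$, and $K=\mathbb C^D\subset\mathbb C^{m\times n}$.

### 3.1 Tangent Spaces and Stresses

Let $X=uv$ have rank $r$, column space $U$ and row space $V$. Choose $a\in\mathbb C^{k\times m}$ and $b\in\mathbb C^{l\times n}$ with kernels $U$ and $V$. The tangent space at $X$ is
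$$T_X=U\otimes\mathbb C^n+\mathbb C^m\otimes V=\{M:aMb^\top=0\}.$$
Writing $a_i,b_j$ for the columns of $a,b$, we obtain
$$X\text{ is regular}\iff K\cap T_X=0\iff (a_i\otimes b_j)_{(i,j)\in D}\text{ is independent}.\tag{1}$$

Call $U$ *admissible* if $U\cap E_j=0$ for all $j$. Let $\mathcal A_U$ be the system $\big(\mathbb C^m/U;(E_j+U)/U\big)$, and write $\Phi_U$ for $\Phi_{\mathcal A_U}$. Modulo $U$, each element of $T_X$ equals $\varphi v$ for a unique $\varphi$. For admissible $U$, this gives
$$K\cap T_X\cong\ker\Phi_U(v),\qquad \delta(\Omega)=\min_{U\text{ admissible},\ v}\dim\ker\Phi_U(v).\tag{2}$$
In inductive arguments, the second formula defines $\delta$ for all $m\ge r$ and all $n$.

For minimal $\Omega$, the matrix $X$ is regular exactly when $\Phi_U(v)$ is bijective. If all Plücker coordinates of $u$ are nonzero, then $\Delta_\Omega(u,v)$ is the determinant of $\Phi_U(v)$ in suitable bases.

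A *stress* at $(U,v)$ is a tuple $\sigma$ of linear forms $\sigma_j$ on $\mathbb C^m$ such that $\sigma_j$ vanishes on $U+E_j$ and $\sum_j\sigma_j\otimes v_j=0$. Stresses are the functionals annihilating the image of $\Phi_U(v)$. When $v$ has rank $r$, they are also the functionals on matrices annihilating $K+T_X$. Put $W(\sigma)=\bigcap_j\ker\sigma_j$. From the definition,
$$\sigma\text{ is a stress at }(U',v)\text{ for every }U'\in\operatorname{Gr}(r,W(\sigma)).\tag{3}$$

### 3.2 Results We Use

**(F1) Generic smoothness.** Let $\Omega$ be finitely completable. Every dense open set of rank-$r$ matrices contains a dense open set $\mathscr O(\Omega)$ of regular matrices that is a union of fibers of $\pi_\Omega$. It can be chosen so that each of these fibers has $N(\Omega)$ points and $K+T_X$ is constant along each fiber.

**(F2) Nested orders** [11]. The graph $D$ is chordal bipartite if and only if its rows can be ordered so that, for every $i$, the sets $D_j\cap[i,m]$ with $i\in D_j$ form a chain. Such an order can be found in polynomial time.

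**(F3) Rado's theorem** [12]. Given subspaces $L_j$, $j\in J_0$, generic vectors $\ell_j\in L_j$ span a space of dimension $\min_{J\subset J_0}\big(\dim\sum_{j\in J}L_j+\#(J_0\setminus J)\big)$.

**(F4) Partially commutative singularity testing** [13, 14]. Consider a square matrix of affine linear forms over $\mathbb Q$ in two sets of variables. One can decide in deterministic polynomial time whether it becomes invertible, for some $s,s'$, after substituting matrices $A\otimes I_{s'}$ for the first set and $I_s\otimes B$ for the second. Here each $A$ has size $s$ and each $B$ has size $s'$.

## 4 The Structure of the Completion Problem

**Restriction to subspaces.** Co-chordal patterns are closed under restriction to arbitrary linear subspaces.

**Lemma 1.** *Let $\Omega$ be co-chordal and $W\subset\mathbb C^m$. There is a basis of $W$ in which all the $W\cap E_j$ are coordinate subspaces. They are the missing spaces of a co-chordal pattern $\Omega_W$ with $\dim W$ rows.*

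In particular, only finitely many patterns arise by restriction.

**Systems as modules.** A morphism of systems is a linear map $\alpha:Z\to Z'$ with $\alpha(Z_j)\subset Z'_j$ for all $j$. Fix $v^0\in\mathbb C^{r\times n}$, and call $\mathcal Z$ *balanced* if $\Phi_{\mathcal Z}(v^0)$ is bijective. The operators
$$\Theta_{\mathcal Z}(v)=\Phi_{\mathcal Z}(v^0)^{-1}\Phi_{\mathcal Z}(v)$$
depend linearly on $v$. They make $M_{\mathcal Z}=\operatorname{Hom}(\mathbb C^r,Z)$ a module over the free algebra on $rn$ generators.

**Lemma 2.** *Let $\mathcal Z,\mathcal Z'$ be balanced.*

1. *Every submodule of $M_{\mathcal Z}$ has the form $\operatorname{Hom}(\mathbb C^r,S)$. The induced systems on $S$ and $Z/S$ are balanced, and their modules are this submodule and its quotient.*
2. *The module homomorphisms $M_{\mathcal Z}\to M_{\mathcal Z'}$ are exactly those induced by morphisms of systems.*

When $\mathcal A_U$ is balanced, write $M_U$ and $\Theta_U$ for its module and operators. Let $\chi_U$ be its character, that is, the collection of traces of all products of the operators $\Theta_U(v)$.

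**Proposition 1.** *Let $\Omega$ be any minimal pattern, and fix $v^0$ such that some $\mathcal A_U$ is balanced. Then $\Omega$ is linearly completable if and only if $\chi_U$ is independent of $U$.*

So the system $\mathcal A_U$ may vary with $U$, provided its composition factors do not.

**Poles of the completion.** Suppose $\Omega$ is minimal and uniquely completable. Then $\pi_\Omega$ is birational. If $y$ is an $m\times n$ matrix of indeterminates, there is therefore a rank-$r$ matrix $X(y)$ over $\mathbb C(y)$ that agrees with $y$ on $\Omega$. It satisfies $X(cy)=cX(y)$.

**Proposition 2.** *Suppose also that $\Omega$ is co-chordal. Let $R$ be the local ring of a prime divisor of $\mathbb C^{m\times n}$. Either $X(y)$ has entries in $R$, or*
$$X(y)=t^{-1}pq^\top+X',$$
*where $t$ is a uniformizer and $p,q,X'$ have entries in $R$. Each of $p,q$ has an entry equal to $1$, and their supports $I,J$ satisfy $I\times J\subset D$.*

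From this we will deduce that the character has no poles as a function of $y$, and hence is constant.

## 5 Comments on Existing Literature

When $D$ is a disjoint union of staircases, completion is a form of Schubert calculus. In that case Theorem 1 is closely related to the saturation theorem [15], and Theorem 3 to Fulton's conjecture, proved in [16]. Bercovici et al. [20] construct the unique solution of a three-flag Schubert problem by sums and intersections of subspaces. These results concern flags in general position, whereas our spaces $E_j$ may overlap in any chordal bipartite arrangement.

The induction in Theorem 1 follows the strategy of Schofield [17] and Belkale [18], with Lemma 1 replacing general position. Deducing constancy of invariants from birationality is an idea of Belkale, Kumar and Ressayre [19]. The fact that generic completions share their stresses goes back to Connelly [21]; see also [5].

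The compactification used for Proposition 2 resolves a diagram variety of Liu (see [22]). It is built from a configuration variety in the sense of Magyar [23] and a maximal totally balanced set family, as in [24]. Example 3 is adapted from Pawlowski's counterexample in [22].

## 6 Proofs

### 6.1 Proofs for §4

**Proof of Lemma 1.** Order the rows as in (F2). Call $i$ a pivot of a subspace if some vector in it has its first nonzero coordinate at $i$. The number of pivots equals the dimension. Let $D'_j$ be the set of pivots of $W\cap E_j$.

For each pivot $i$ of $W$, choose $w_i\in W$ whose first nonzero coordinate is at $i$. If $i$ belongs to some $D'_j$, the corresponding sets $D_j\cap[i,m]$ form a chain, and we choose $w_i$ supported in the smallest of them. Then the $w_i$ form a basis of $W$, and those with $i\in D'_j$ form a basis of $W\cap E_j$.

If $D_j\cap[i,m]\subset D_{j'}$, then $D'_j\cap[i,m]\subset D'_{j'}$. Since also $D'_j\subset D_j$, the new pattern satisfies (F2). ∎

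**Proof of Lemma 2.** For $g\in\mathbb C^{r\times r}$ we have $\Theta(gv^0)\varphi=\varphi g$. Hence every submodule has the form $\operatorname{Hom}(\mathbb C^r,S)$, and every homomorphism is composition with a linear map $\alpha:Z\to Z'$.

As $v$ varies, the images $\Phi(v)\operatorname{Hom}(\mathbb C^r,S)$ span $\bigoplus_j(S+Z_j)/Z_j$. So $\operatorname{Hom}(\mathbb C^r,S)$ is a submodule exactly when $\Phi(v^0)$ maps it onto that sum. This proves part 1.

A morphism of systems commutes with all $\Phi(v)$, and so with all $\Theta(v)$. Conversely, let $v$ have $j$th column $\mathbf e_1$ and all other columns zero. Then $\ker\Theta(v)=\{\varphi:\varphi\mathbf e_1\in Z_j\}$. A module homomorphism preserves this kernel, so $\alpha(Z_j)\subset Z'_j$. ∎

**Proof of Proposition 1.** We begin with two observations.

First, constancy of the character does not depend on the choice of $v^0$. Changing $v^0$ to $v^1$ replaces $\Theta(v)$ by $\Theta(v^1)^{-1}\Theta(v)$. By Cayley–Hamilton, the inverse is a polynomial in $\Theta(v^1)$ whose coefficients are determined by the character.

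Second, run the algorithm on $X=uv$, where $\Phi_{\mathcal Z}(v)$ is injective. If $U\subset W$, then
$$W\cap(E_j+\mathbb Cx_j)=(W\cap E_j)+\mathbb C\,uv_j.$$
Every $\alpha$ in step 2 therefore satisfies $\alpha u\in\ker\Phi_{\mathcal Z}(v)=0$. Thus $W$ always contains $U$, and step 2 computes exactly the morphisms from the induced subsystem $W/U$ of $\mathcal A_U$ to $\mathcal Z$.

*Constant character implies linear completability.* Choose a balanced $\mathcal A_{U_0}$ and a filtration of $M_{U_0}$ with semisimple quotients. By Lemma 2, these quotients come from balanced systems. Let $\mathcal Z$ be their direct sum, so that $\dim Z=k$.

The polynomial $g(v)=\det\Theta_U(v)$ is determined by the character. It is therefore independent of $U$ and equals $\det\Theta_{\mathcal Z}(v)$. By continuity,
$$\det\Phi_U(v)=g(v)\det\Phi_U(v^0)\tag{4}$$
for every admissible $U$.

Let $X=uv$ be regular. By (4), $\mathcal A_U$ is balanced and $g(v)\ne0$, so $\Phi_{\mathcal Z}(v)$ is injective. In characteristic zero, modules with equal characters have equal composition factors. Every composition factor of $M_U$ thus embeds in the semisimple module $M_{\mathcal Z}$. Consequently, every nonzero submodule of $M_U$ has a nonzero homomorphism to $M_{\mathcal Z}$.

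By Lemma 2 and the second observation, the algorithm produces a strictly decreasing sequence of submodules until $W=U$. Since $U$ is admissible, step 4 returns $X$.

*Linear completability implies constant character.* Let $\mathcal Z$ be a test system that works generically. By the first observation, we may take $v^0$ generic, so that $\Phi_{\mathcal Z}(v^0)$ is injective.

Let $\alpha:\mathcal B\to\mathcal Z$ be a morphism from a balanced system. The image system $(\alpha B;\alpha B_j)$ is balanced. Indeed, its map $\Phi(v^0)$ is surjective because it is a quotient of $\mathcal B$, and injective because $\alpha B_j\subset Z_j$. A sum of such images is again such an image. So there is a largest one, $\mathcal Z^\flat$, through which every morphism from a balanced system factors.

For generic $U$, the algorithm now filters $M_U$ by submodules whose successive quotients embed in direct sums of copies of $M_{\mathcal Z^\flat}$. The composition factors of $M_U$ therefore belong to a fixed finite list. Hence $\chi_U$ takes finitely many values on a dense open subset of the irreducible variety $\operatorname{Gr}(r,m)$, and is constant. ∎

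**Proof of Proposition 2.** We construct a smooth compactification of $K$ on which the relevant denominator vanishes only to first order. Order the rows as in (F2).

*Step 1: a family of sets.* We build families $\mathscr S_i$ of subsets of $[i,m]$ that contain $\emptyset$, $[i,m]$, all singletons, and all sets $D_j\cap[i,m]$. They will be *graded*: between two nested members whose sizes differ by at least two, there is another member.

Start with $\mathscr S_{m+1}=\{\emptyset\}$. The sets $D_j\cap[i+1,m]$ with $i\in D_j$ form a chain in $\mathscr S_{i+1}$. Refine it to a chain
$$\emptyset=C_0\subset C_1\subset\dots\subset C_{m-i}=[i+1,m],\qquad \#C_c=c,$$
and obtain $\mathscr S_i$ by adjoining the sets $C_c^+=C_c\cup\{i\}$. The new family is graded, since an old member contained in $C_c^+$ is contained in $C_c$. The other requirements are immediate.

*Step 2: a smooth configuration variety.* Let $Y$ parametrize the inclusion-preserving families of subspaces $Q_S\subset\mathbb C^m$, $S\in\mathscr S_1$, with $\dim Q_S=\#S$.

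Choose these subspaces for $i=m,\dots,1$ in turn. At stage $i$, choosing $Q_{[i,m]}\supset Q_{[i+1,m]}$ gives a projective bundle. Then, for $c=m-i-1,\dots,0$, choosing
$$Q_{C_c}\subset Q_{C_c^+}\subset Q_{C_{c+1}^+}$$
gives a $\mathbb P^1$-bundle. All required inclusions follow from these. So $Y$ is smooth, projective and irreducible.

The determinant of $\bigoplus_iQ_{\{i\}}\to\mathbb C^m$ is the product of the line bundle maps $Q_{\{i\}}\to Q_{[i,m]}/Q_{[i+1,m]}$. Each of these is the composite of the maps
$$Q_{C_c^+}/Q_{C_c}\longrightarrow Q_{C_{c+1}^+}/Q_{C_{c+1}}.$$
Such a map vanishes to first order, exactly on the section $Q_{C_c^+}=Q_{C_{c+1}}$ of its $\mathbb P^1$-bundle. Sections at different levels of the tower pull back to different prime divisors of $Y$. The determinant therefore has a reduced zero divisor.

*Step 3: compactifying $K$.* A point of the vector bundle $\bigoplus_iQ_{\{i\}}\oplus\bigoplus_jQ_{D_j}$ over $Y$ gives the columns of matrices $G\in\mathbb C^{m\times m}$ and $H\in\mathbb C^{m\times n}$. Locally, $\det G$ is the determinant from Step 2 times the $m$ fiber coordinates of the lines $Q_{\{i\}}$. Its zero divisor is again reduced.

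Restrict to $\operatorname{rank}[G\ H]=m$, and let $\overline K$ be the quotient by the free action of $\mathrm{GL}_m$. This quotient is a closed subvariety of a product of Grassmann bundles over the Grassmannian of $m$-dimensional quotients of $\mathbb C^{m+n}$. It is smooth, projective and irreducible. Where $\det G\ne0$, normalizing $G=I_m$ forces $Q_S=\mathbb C^S$. Thus $G^{-1}H$ identifies this open set with $K$.

*Step 4: imposing the rank condition.* Define
$$\mathcal Y=\{(\xi,y,\Lambda)\in\overline K\times\mathbb C^{m\times n}\times\operatorname{Gr}(l,n):(H+Gy)\Lambda=0\}.$$
To a point of $\mathcal Y$, associate the subspace $\{(y\lambda,\lambda):\lambda\in\Lambda\}$ of $\ker[G\ H]$. This makes $\mathcal Y$ an affine bundle over an open subset of a Grassmann bundle over $\overline K$. The open subset consists of the $l$-dimensional subspaces that meet $\mathbb C^m\oplus0$ trivially. Hence $\mathcal Y$ is irreducible and smooth over $\overline K$, and $\det G$ has a reduced zero divisor on $\mathcal Y$.

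The projection $\mathcal Y\to\mathbb C^{m\times n}$ is proper. Where $\det G\ne0$, its fiber consists of the completions $y+G^{-1}H$, each with an $l$-dimensional subspace of its kernel. Unique completability makes this projection birational. It is therefore an isomorphism outside a subset of codimension at least two in the target. So $R$ is also the local ring of a prime divisor of $\mathcal Y$.

We may thus write $X(y)-y=G^{-1}H$, where $G,H$ have entries in $R$ and $\det G$ has valuation at most one. For a uniformizer $t$, the Smith normal form shows that $t(X(y)-y)$ has entries in $R$ and rank at most one modulo $t$. It is supported on $D$.

If its reduction is zero, then $X(y)$ has entries in $R$. Otherwise, factor the reduction as a column times a row, and lift both factors without changing their supports. Rescaling the factors and $t$ by units gives the stated form. ∎

### 6.2 Proofs for §2

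**Proof of Theorem 1.** For admissible $U\subset W$, put
$$F(W,U,v)=\ker\Phi_U(v)\cap\operatorname{Hom}(\mathbb C^r,W/U).$$
The map $\Phi_U(v)$ sends $\operatorname{Hom}(\mathbb C^r,W/U)$ into $\bigoplus_j\pi_j(W)/\pi_j(U)$. Hence $\dim F(W,U,v)\ge e(W)$. By (2), for generic $U$ every $W\supset U$ satisfies $e(W)\le\delta(\Omega)$.

It remains to show that every $U$ lies in some $W$ with $e(W)\ge\delta(\Omega)$. The set of such $U$ is closed, because $e$ is upper semicontinuous on each Grassmannian and Grassmannians are projective. So it suffices to treat a dense set of $U$.

*Co-chordal patterns.* We use induction on $m$. There are finitely many patterns with $n$ columns and at most $m$ rows. Fix $v$ such that, for each of them, the minimum in (2) is attained at $v$ and generic $U$. Let $O$ be the dense open set of admissible $U$ with $\dim\ker\Phi_U(v)=\delta(\Omega)$, and take $U_0\in O$.

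If $\Phi_{U_0}(v)$ is surjective, then $e(\mathbb C^m)=\delta(\Omega)$ and we are done. This includes the base case $m=r$.

Otherwise take a nonzero stress $\sigma$ at $(U_0,v)$, and set $W_1=W(\sigma)\subsetneq\mathbb C^m$. Let $U\in O\cap\operatorname{Gr}(r,W_1)$. By (3), $\sigma$ is a stress at $(U,v)$. The linear family $v'\mapsto\Phi_U(v')$ has maximal rank at $v$, so
$$\Phi_U(v')\big(\ker\Phi_U(v)\big)\subset\operatorname{im}\Phi_U(v)\quad\text{for all }v'.$$
Indeed, if this failed, $\Phi_U(v+\varepsilon v')$ would have larger rank for small $\varepsilon\ne0$.

Applying $\sigma$ gives $\sum_j\sigma_j(\varphi v'_j)=0$ for all $v'$ and all $\varphi\in\ker\Phi_U(v)$. Thus every $\sigma_j\varphi$ is zero, and $\ker\Phi_U(v)=F(W_1,U,v)$.

By Lemma 1, $F(W_1,U,v)$ is the kernel in (2) for the pattern $\Omega_{W_1}$. Taking $U$ generic in $\operatorname{Gr}(r,W_1)$ and using the choice of $v$, we obtain $\delta(\Omega_{W_1})=\delta(\Omega)$. The deficit of a subspace of $W_1$ is the same for both patterns. Induction now gives the required $W$ with $U_0\subset W\subset W_1$.

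*Additional columns.* Columns with $r$ observations affect neither (2) nor the deficit of a space containing an admissible $U$, so we discard them. Let $J_0$ index the columns with $r+1$ observations. Let $\Omega^1$ be the remaining co-chordal pattern, with associated functions $F^1$ and $e^1$. Fix its vectors $v^1$ generically, as above.

For admissible $U$ and $j\in J_0$, the space $U+E_j$ is the kernel of a linear form $h_j$. Column $j$ imposes the single equation $h_j(\varphi v_j)=0$. Put $W_J(U)=\bigcap_{j\in J}(U+E_j)$. Apply (F3) to these equations on $F^1(\mathbb C^m,U,v^1)$, with the $v_j$, $j\in J_0$, generic. Together with (2), this gives
$$\delta(\Omega)\le\max_{J\subset J_0}\Big(\dim F^1(W_J(U),U,v^1)-\#(J_0\setminus J)\Big).$$

All these dimensions are constant on a dense open set $O$ of admissible $U$. Fix a maximizing $J$, take $U_0\in O$, and put $W_1=W_J(U_0)$. For admissible $U\subset W_1$ and $j\in J$, the hyperplanes $U+E_j$ and $U_0+E_j$ coincide. Hence $W_J(U)=W_1$. Taking $U$ generic in $\operatorname{Gr}(r,W_1)$ gives
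$$\delta(\Omega^1_{W_1})\ge\delta(\Omega)+\#(J_0\setminus J).$$

The co-chordal case supplies $U_0\subset W\subset W_1$ with $e^1(W)\ge\delta(\Omega^1_{W_1})$. The quantity $\dim\pi_j(W)-r$ is zero for $j\in J$, and at most one for $j\in J_0\setminus J$. Therefore $e(W)\ge\delta(\Omega)$. ∎

**Proof of Theorem 2.** For part 2, factor the given matrix as $u^0v^0$, and let $U_0$ be its column space. Compute a basis of the algebra $\mathfrak A$ generated by the operators $\Theta_{U_0}(v)$, by multiplying words until their span stabilizes. Words of length at most $(rk)^2$ suffice.

By Dickson's criterion, the radical $\mathfrak J$ of $\mathfrak A$ is the kernel of the trace form $(A,B)\mapsto\operatorname{tr}(AB)$. The filtration $\mathfrak J^iM_{U_0}$ has semisimple quotients and is computed by rational linear algebra in polynomial time. The proof of Proposition 1 shows that the resulting test system recovers every regular matrix. Since $W$ decreases from dimension $m$ to dimension $r$, it changes at most $m-r$ times.

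For part 1, choose $v^0,U_0,U_1$ at random. Reject if either $\mathcal A_{U_i}$ is not balanced. Otherwise compare the two characters on a basis of the algebra acting on $M_{U_0}\oplus M_{U_1}$. Distinct characters differ on a word of length at most $2(rk)^2$. The traces of such words are rational functions of polynomial degree in the random parameters. Proposition 1 and the Schwartz–Zippel lemma show that the test is correct with high probability, using random integers of polynomial bit length. ∎

**Proof of Theorem 3.**

*(c) ⇒ (b).* The map $\pi_\Omega$ is injective on a dense open set, so regular matrices exist. Proposition 1 and (4) give $\Delta_\Omega(u,v)=\Delta_\Omega(u,v^0)\,g(v)\ne0$.

*(b) ⇒ (a).* Since $\Delta_\Omega\ne0$, the pattern is finitely completable. Suppose a generic matrix $uv$ has a different completion $u'v'$. By (F1), both are regular and all Plücker coordinates of $u,u'$ are nonzero. In particular $f(u)\ne0$ and $g(v')\ne0$, so $uv'$ is regular. But $uv-u'v'$ is a nonzero element of $K\cap T_{uv'}$, which contradicts (1).

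*(a) ⇒ (c).* Since $\#D=kl$, we can define
$$P(a,b)=\det(a_i\otimes b_j)_{(i,j)\in D}.$$
Choose constant matrices $a^0,b^0$ with $P(a^0,b^0)\ne0$, and let $v^0$ have row space $\ker b^0$. Let $a,b$ be matrices over $\mathbb C(y)$, of sizes $k\times m$ and $l\times n$, whose kernels are the column and row spaces of $X=X(y)$. The nonzero rational function
$$\eta(y)=\frac{P(a,b^0)\,P(a^0,b)}{P(a,b)}$$
does not depend on the choice of $a,b$, and satisfies $\eta(cy)=\eta(y)$.

Fix a prime divisor of $\mathbb C^{m\times n}$, with local ring $R$ and valuation $\nu$. Take $I,J$ from Proposition 2, and put $I=J=\emptyset$ if $X$ has entries in $R$. We may choose $a,b$ with entries in $R$ and with identity submatrices on some column sets $I_0,J_0$.

*An upper bound for $\nu(P(a,b))$.* Differentiating $aX=0$ and using $Xb^\top=0$ gives $a\,dX\,b^\top=0$. The forms $dX_{ij}$ span a space of dimension $mn-kl$, so these are all their linear relations. Let $\Omega'$ be the complement of $I_0\times J_0$. By duality of complementary minors,
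$$\bigwedge_{(i,j)\in\Omega}dy_{ij}=\bigwedge_{(i,j)\in\Omega}dX_{ij}=\pm P(a,b)\bigwedge_{(i,j)\in\Omega'}dX_{ij}.\tag{5}$$

If $X$ has a pole, each $dX_{ij}$ is an $R$-linear combination of regular forms and of the forms
$$dt/t^2,\qquad dp_i/t,\qquad dq_j/t.$$
At most $\#I-1$ of the $dp_i$ and $\#J-1$ of the $dq_j$ are nonzero. Each of these forms occurs at most once in a nonzero wedge product. So the last wedge in (5) has a pole of order at most $\#I+\#J$. This also holds when $X$ has no pole. The first wedge in (5) vanishes nowhere, and therefore
$$\nu(P(a,b))\le\#I+\#J.\tag{6}$$

*Lower bounds for the numerators.* Let $\widehat A_j$ be the saturation of $aR^{D_j}$ in $R^k$. Then $P(a,b^0)$ is the determinant of the composite
$$\bigoplus_jR^{D_j}\xrightarrow{\ a\ }\bigoplus_j\widehat A_j\xrightarrow{\ (z_j)\mapsto\sum_jz_j\otimes b^0_j\ }R^k\otimes\mathbb C^l.\tag{7}$$
All three modules are free of rank $kl$.

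If $X$ has a pole, then $aX=0$ gives $ap\in tR^k$. For each $j\in J$, the vector $p\in R^{D_j}$ is nonzero modulo $t$ and maps into $t\widehat A_j$. The determinant of the first map in (7) thus has valuation at least $\#J$. The same argument applies to the transpose, so
$$\nu(P(a,b^0))\ge\#J,\qquad\nu(P(a^0,b))\ge\#I.\tag{8}$$

*Conclusion.* By (6) and (8), $\eta$ has no pole along any divisor. It is a polynomial invariant under scaling, hence a nonzero constant. Equality must therefore hold in (6) and (8) at every divisor.

In particular, the second map in (7) is an isomorphism over $R$. This says that $\bigoplus_j\widehat A_j$ and $R^k\otimes\ker b^0$ are complementary submodules of $R^{k\times n}$. Equivalently,
$$\Phi(v^0):R^{k\times r}\longrightarrow\bigoplus_jR^k/\widehat A_j$$
is an isomorphism. All the maps $\Phi(v)$ are defined over $R$, so all the operators $\Theta(v)$ preserve $R^{k\times r}$. The trace of every word in them lies in $R$.

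These traces are rational functions of $y$ that depend only on the column space of $X(y)$. They have no poles and are invariant under scaling, so they are constant. That column space ranges over a dense subset of $\operatorname{Gr}(r,m)$. Hence $\chi_U$ is constant, and Proposition 1 gives (c). ∎

**Proof of Theorem 4.**

*Finite completability.* Call $(D,k,l)$ *free* if the tensors $a_i\otimes b_j$, $(i,j)\in D$, are independent for generic $a_i\in\mathbb C^k$ and $b_j\in\mathbb C^l$. By (1), this is the property to decide. Let $D^{s,s'}$ be obtained by repeating each row $s$ times and each column $s'$ times. It is again chordal bipartite.

We claim that if $(D^{1,s'},k,ls')$ is free, then so is $(D,k,l)$. By adding isolated vertices, we may assume that $D$ has $k+\rho$ rows and $l+\rho$ columns for some $\rho\ge1$. For generic $a$, freeness implies that $a$ is injective on each $E_j$.

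Fix $S\subset\mathbb C^k$. The spaces $(S\cap aE_j)\otimes b_{j,c}$, over all columns $j$ and copies $c$, are independent in $S\otimes\mathbb C^{ls'}$. Computing the deficit in rank $\rho$ therefore gives
$$e(a^{-1}S)=\sum_j\dim(S\cap aE_j)-l\dim S\le0.$$
The claim follows from Theorem 1. Applying it to columns and then to rows shows that freeness of $(D^{s,s'},ks,ls')$ implies freeness of $(D,k,l)$.

If $\#D>kl$, reject. Otherwise add $kl-\#D$ isolated edges. This preserves chordality, and it does not affect freeness because rank-one tensors span $\mathbb C^k\otimes\mathbb C^l$.

The square matrix with columns $a_i\otimes b_j$ factors as $\mathsf A\mathsf B$, with $\mathsf A$ linear in $a$ and $\mathsf B$ linear in $b$. Apply (F4) to
$$\begin{bmatrix}I&\mathsf B\\ \mathsf A&0\end{bmatrix}.$$
An invertible substitution of sizes $s,s'$ exists exactly when $(D^{s,s'},ks,ls')$ is free. By the claim, this happens for some $s,s'$ exactly when $(D,k,l)$ is free.

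*Unique completability.* We may assume that $\Omega$ is finitely completable. If it is minimal, Theorem 3 reduces the question to the polynomial identity
$$\Delta_\Omega(u,v)\,\Delta_\Omega(u',v')=\Delta_\Omega(u,v')\,\Delta_\Omega(u',v),$$
which can be tested at a random point.

Suppose $\Omega$ is not minimal. Choose $v$ such that, for every finitely completable pattern $\Omega'$ with $n$ columns and at most $m$ rows, $u'v\in\mathscr O(\Omega')$ for generic $u'$. Choose $u$ with $uv\in\mathscr O(\Omega)$. These conditions hold for generic $(u,v)$. By a dimension count there is a nonzero stress $\sigma$ at $uv$. Put $W=W(\sigma)$. The pattern $\Omega_W$ is finitely completable, since $uv$ is regular for it. We claim that
$$N(\Omega_W)=N(\Omega).\tag{9}$$

Take $u'$ generic with columns in $W$. Then $X'=u'v$ lies in $\mathscr O(\Omega)$ and, in the basis of Lemma 1, in $\mathscr O(\Omega_W)$. By (3), $\sigma$ annihilates $K+T_{X'}$. By (F1), it annihilates the tangent space at every completion of $X'$. All these completions therefore have their columns in $W$. They are exactly the completions of $X'$ for $\Omega_W$, which proves (9).

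The pattern $\Omega_W$ is co-chordal and has fewer rows. After at most $m-r$ reductions, we reach either a minimal pattern, which we test as above, or a fully observed pattern with $r$ rows, which is uniquely completable.

In each reduction, choose fresh random integer matrices $u,v$, obtain $\sigma$ by Cramer's rule, and find $\Omega_W$ from the pivots in the proof of Lemma 1. The result agrees with the same computation over $\mathbb Q(u,v)$ unless one of polynomially many nonzero polynomials of polynomial degree vanishes. By the Schwartz–Zippel lemma, integers of polynomial bit length make the total error probability exponentially small. ∎
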